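# Unimodality and Bell Shape for Random Dirichlet Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real-valued mean of a Dirichlet process, assumed only to be finite, is shown to be unimodal for every base measure when the strength parameter $a$ is at least 2. More generally, the $k$th derivative of its density, taken in the sense of distributions, changes sign at most $k$ times when $a\geqslant k+1$. These thresholds are sharp, and for each $a<2$ arbitrarily many modes can occur. Under any Dirichlet process prior, the posterior law of such a mean is unimodal from the first observation on. For $a>2$ the mode is unique and is monotone in the base measure. The laws that are Dirichlet means for every value of $a$ are identified as the extended generalised gamma convolutions. The shape results carry over, with a suitable total mass in place of $a$, to Pitman–Yor processes and to Pólya trees with superadditive parameters. For $d$ means jointly and a centrally symmetric base measure, the threshold for unimodality is $d+1$.

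**AMS Mathematics Subject Classifications (2020):** 60G57, 60E05, 62F15.

**Key words:** bell shape, Dirichlet process, generalised gamma convolution, nonparametric Bayes, prior elicitation, Stieltjes transform, stochastic equation, unimodality.

## 1. Introduction and Summary

Let $P\sim\mathrm{Dir}(aP_0)$ be a Dirichlet process (Ferguson, 1973), with strength $a>0$ and base distribution $P_0$. For a real measurable function $g$, consider the random mean

$$\theta=\int g\,\mathrm dP. \tag{1.1}$$

Its law depends only on $a$ and $Q=P_0g^{-1}$, and we denote it by $M(aQ)$. The integral converges absolutely, almost surely (a.s.), exactly when $Q$ belongs to the class $\mathcal Q$ of distributions with $\int\log(1+|y|)\,\mathrm dQ(y)<\infty$ (Feigin and Tweedie, 1989).

Exact expressions for $M(aQ)$ go back to Cifarelli and Regazzini (1990); see also Regazzini et al. (2002) and the survey by Lijoi and Prünster (2009). In general these are oscillating integrals, from which it is hard to read off qualitative features. They do not show, for instance, whether the posterior density of $\theta$ has a single peak, so that its highest density regions are intervals.

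Hjort and Ongaro (2005, Proposition 6) proved that $\theta$ is unimodal if $Q$ is both symmetric and unimodal, and noted that the converse fails. When $aQ$ consists of atoms with integer masses, the density is a B-spline, whose shape was determined by Curry and Schoenberg (1966). The product of $\theta$ and an independent $\mathrm{Gam}(a,1)$ variable is always unimodal (Yamazato, 1978), and even bell-shaped in a weak sense (Kwaśnicki, 2020). The gamma factor hides the shape of $\theta$ itself, however, which may be a U-shaped Beta distribution.

Our main result is that no assumption on the shape of $Q$ is needed. *Every Dirichlet mean with $a\geqslant2$ is unimodal*, however skewed, discrete, multimodal or heavy-tailed $Q\in\mathcal Q$ may be. Each further unit of strength forces one more derivative of the density into the sign pattern familiar from the normal curve. Below $a=2$ there is no bound on the number of modes.

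The article is organised as follows. Section 2 shows that a Dirichlet mean of strength $a$ is also a Dirichlet mean of every smaller strength, and that the associated change of base measure preserves stochastic order. Section 3 contains the shape theorem, its sharpness, and the properties of the mode. Section 4 treats the inverse problem of imposing a given prior law on $\theta$, and finds all laws for which this is possible at every strength. Posterior distributions, Pitman–Yor processes and Pólya trees are the topic of Section 5. Section 6 deals with several means jointly, under central symmetry.

The possibility of lowering the strength is not claimed as new. It can be extracted from results on prestarlike functions and on random matrices, as explained at the end of Section 2. We give a short direct proof from the stochastic equation for $\theta$, which also yields the order property. To our knowledge that property and Theorems 2–4 are new.

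## 2. Lowering the Strength Parameter

Write $\mathcal M_a=\{M(aQ)\colon Q\in\mathcal Q\}$, and let $\mathbb H$ be the open upper half-plane. For any real random variable $\theta$ and any $b>0$, put

$$S_b(z)=\mathrm E(z-\theta)^{-b}\quad\text{for } z\in\mathbb H,$$

using principal branches. Each $S_b$ determines the law of $\theta$, and $S_b'=-bS_{b+1}$.

We use three known facts; see Theorem 1 and Propositions 2 and 9 of Hjort and Ongaro (2005), and Lijoi and Regazzini (2004). First, $\theta\sim M(aQ)$ if and only if

$$S_a(z)=\exp\Big\{-a\int\log(z-y)\,\mathrm dQ(y)\Big\}\quad\text{for } z\in\mathbb H. \tag{2.1}$$

Second, such a $\theta$ satisfies

$$\theta=_dBY+(1-B)\theta, \tag{2.2}$$

where $B\sim\mathrm{Beta}(1,a)$, $Y\sim Q$ and $\theta$ are independent on the right. Third, let $\theta_i\sim M(a_iQ^{(i)})$ be independent of each other and of a Dirichlet $(a_1,\dots,a_k)$ vector $D$. Then

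$$\sum_{i=1}^kD_i\theta_i\sim M\Big(\sum_{i=1}^ka_iQ^{(i)}\Big). \tag{2.3}$$

We also need a discretisation. Let $r_n(x)$ be $\lfloor nx\rfloor/n$ truncated to $[-n,n]$. This is a nondecreasing function with finitely many values, and $|r_n(x)|\leqslant|x|+1$. Dominated convergence gives

$$\int r_n(g)\,\mathrm dP\to\int g\,\mathrm dP\quad\text{a.s.} \tag{2.4}$$

The following criterion is essentially known; compare relation (3.4) of Hjort and Ongaro (2005) and Lemma 3.3 of Mergny (2026). We include a proof for completeness.

PROPOSITION 1. *The law of $\theta$ belongs to $\mathcal M_b$ if and only if $S_b$ has no zeros in $\mathbb H$ and $h=S_{b+1}/S_b$ satisfies $\operatorname{Im}h\leqslant0$ there. The base measure $Q$ is then determined by*

$$h(z)=\int\frac{\mathrm dQ(y)}{z-y}. \tag{2.5}$$

*The class $\mathcal M_b$ is closed under weak convergence, and on this class $Q$ is a weakly continuous function of the law of $\theta$.*

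*Proof.* Necessity and (2.5) follow by logarithmic differentiation of (2.1).

Conversely, bounded convergence gives $(iv)^bS_b(iv)\to1$ as $v\to\infty$, and hence $iv\,h(iv)\to1$. By Nevanlinna's representation (Akhiezer, 1965, Ch. 3), (2.5) holds for some probability measure $Q$. Consequently

$$\frac{\mathrm d}{\mathrm dv}\log|v^bS_b(iv)|=b\int\frac{y^2}{v(v^2+y^2)}\,\mathrm dQ(y).$$

Integration over $(1,\infty)$ gives $\frac b2\int\log(1+y^2)\,\mathrm dQ(y)=-\log|S_b(i)|$, so $Q\in\mathcal Q$. The two sides of (2.1), with $b$ for $a$, now have the same logarithmic derivative and the same asymptotics along the imaginary axis. They are therefore equal.

Under weak convergence the transforms $S_b$ and $S_{b+1}$ converge locally uniformly. The criterion passes to the limit by Hurwitz's theorem, and convergence of the transforms (2.5) gives weak convergence of the base measures. □

We write $Q\leqslant_{\rm st}Q'$ when $Q(t,\infty)\leqslant Q'(t,\infty)$ for all $t$.

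THEOREM 1. *Let $0<b<a$.*

(i) *For each $Q\in\mathcal Q$ there is a unique $Q_b\in\mathcal Q$ with $M(bQ_b)=M(aQ)$. Thus $\mathcal M_a\subset\mathcal M_b$.*

(ii) *If $Q,Q'\in\mathcal Q$ and $Q\leqslant_{\rm st}Q'$, then $Q_b\leqslant_{\rm st}Q'_b$.*

*Proof.* Suppose first that $Q=\sum_{j=1}^nq_j\delta(y_j)$, where the $q_j$ are positive and the $y_j$ need not be distinct. Then $\theta=\sum_jD_jy_j$, with $D$ Dirichlet $(aq_1,\dots,aq_n)$. Let $V\sim\mathrm{Beta}(a,1)$ be independent of $\theta$, and define

$$\theta_j=y_j+V(\theta-y_j),\qquad T_j(z)=\mathrm E(z-\theta_j)^{-b-1}.$$

By (2.3), $\theta_j\sim M(aQ+\delta(y_j))$, the posterior law after observing $y_j$. By (2.2),

$$S_{b+1}=\sum_{j=1}^nq_jT_j. \tag{2.6}$$

For smooth $\phi$, partial integration gives $a\phi(1)=\mathrm E\{a\phi(V)+V\phi'(V)\}$. Take $\phi(v)=\{z-y_j-v(\theta-y_j)\}^{-b-1}$ and average over $\theta$, to obtain

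$$aS_{b+1}=(a-b-1)T_j-(z-y_j)T_j'.$$

In terms of $h=S_{b+1}/S_b$ and $w_j=T_j/S_b$, this reads

$$h\,\{a-b(z-y_j)w_j\}=(a-b-1)w_j-(z-y_j)w_j' \tag{2.7}$$

wherever $S_b\neq0$.

We claim that

$$\operatorname{Im}\{S_b(z)\overline{T_j(z)}\}>0\quad\text{for all } z\in\mathbb H\text{ and all } j. \tag{2.8}$$

For large $|z|$, both $z^bS_b$ and $z^{b+1}T_j$ are power series in $1/z$ with real coefficients and constant term 1. Hence $S_b/T_j=z+c_0+c_1/z+\cdots$ with real coefficients, and its imaginary part is $\operatorname{Im}z\,\{1+O(|z|^{-2})\}$. The set where (2.8) fails is thus bounded, and it is relatively closed in $\mathbb H$.

Suppose this set is nonempty, and choose in it a point $z_0$ of maximal imaginary part $\eta>0$. On the half-plane $\mathbb H_\eta=\{\operatorname{Im}z>\eta\}$, the functions $S_b$ and $T_j$ have no zeros and $\operatorname{Im}w_j<0$. By (2.6) also $\operatorname{Im}h<0$ there.

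If $S_b$ had a zero of order $k$ at $z_0$, then $h=-S_b'/(bS_b)$ would satisfy $h(z_0+i\varepsilon)\sim ik/(b\varepsilon)$ as $\varepsilon\downarrow0$, which has the wrong sign. So $h$ and all the $w_j$ are holomorphic at $z_0$, and

$$\operatorname{Im}h(z_0)\leqslant0. \tag{2.9}$$

Since (2.8) fails at $z_0$, there is a $j$ for which $w=w_j(z_0)$ is real. Put $\lambda=-w_j'(z_0)$. Along the line $\operatorname{Im}z=\eta$, the function $\operatorname{Im}w_j$ has a maximum at $z_0$, so $\lambda$ is real. Also $\lambda\neq0$, since otherwise $\operatorname{Im}w_j$ would take both signs in every half-disc above $z_0$.

The function $1/w_j$ maps $\mathbb H_\eta$ into $\mathbb H$ and is asymptotic to $z$. Nevanlinna's representation therefore gives $\operatorname{Im}(1/w_j)\geqslant\operatorname{Im}z-\eta$, that is,

$$-\operatorname{Im}w_j(z)\geqslant(\operatorname{Im}z-\eta)\,|w_j(z)|^2\quad\text{on }\mathbb H_\eta.$$

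Taking $z=z_0+i\varepsilon$ and letting $\varepsilon\downarrow0$, we find $\lambda\geqslant w^2$. In particular $\lambda>0$.

With $\zeta=z_0-y_j$, the number $a-bw\zeta$ is nonzero, and (2.7) yields

$$h(z_0)=\frac{\lambda\zeta+(a-b-1)w}{a-bw\zeta},\qquad \operatorname{Im}h(z_0)=\eta\,\frac{a\lambda+b(a-b-1)w^2}{|a-bw\zeta|^2}.$$

The last numerator is $a\lambda>0$ if $w=0$, and at least $(a-b)(b+1)w^2>0$ otherwise. This contradicts (2.9) and proves (2.8).

By (2.6), (2.8) and Proposition 1, part (i) holds for finitely supported $Q$. The general case follows from (2.4) and the closedness of $\mathcal M_b$.

For (ii), return to the finite case and vary the $y_j$. Weighting the law of $D$ by $D_j/q_j$ adds one to its $j$th parameter, so

$$\frac{\partial S_b(z)}{\partial y_j}=b\,\mathrm E\{D_j(z-\theta)^{-b-1}\}=bq_jT_j(z).$$

Let $A(z)=\int\arg(z-y)\,\mathrm dQ_b(y)$. By (2.1) and Proposition 1, $-bA(z)$ is a determination of $\arg S_b(z)$ that is continuous in $(y_1,\dots,y_n)$. Hence

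$$\frac{\partial A(z)}{\partial y_j}=-q_j\operatorname{Im}w_j(z)>0.$$

As $\varepsilon\downarrow0$, $A(t+i\varepsilon)\to\pi Q_b(t,\infty)$ at all continuity points $t$. Increasing any $y_j$ therefore increases $Q_b$ stochastically.

For general $Q\leqslant_{\rm st}Q'$, take $P_0$ uniform on $(0,1)$ and let $g\leqslant g'$ be the two quantile functions. The pair $(r_n(g),r_n(g'))$ takes finitely many values and is ordered, so the finite case applies. The conclusion passes to the limit by (2.4) and Proposition 1. □

*Remarks.*

(1) Mergny (2026) identifies the laws on $[0,1]$ belonging to $\mathcal M_a$ with the universally prestarlike functions of order $1-a/2$ of Ruscheweyh et al. (2009). He uses this to prove that $\mathcal M_a$ is closed under convolution. The prestarlike classes increase with their order (Suffridge, 1976), so part (i) can also be deduced along that route. For compactly supported $Q$, the measures $Q_b$ also appear, in another language, as limiting spectra of submatrices in Benaych-Georges et al. (2022).

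(2) The inequality $\lambda\geqslant w^2$ is a form of Julia's lemma. Applying it at a first point of contact is a standard device of geometric function theory; see Jack (1971).

## 3. Unimodality and Bell Shape

A law is unimodal with mode $m$ if its distribution function is convex on $(-\infty,m)$ and concave on $(m,\infty)$. For fixed $m$ this property is preserved by mixing.

Suppose $p=Q(t,\infty)$ lies strictly between 0 and 1. Splitting $Q$ at $t$ and using (2.3), we have

$$\theta=_d\theta_-+B(\theta_+-\theta_-),\qquad\theta_-\leqslant t<\theta_+, \tag{3.1}$$

with $B\sim\mathrm{Beta}(ap,a(1-p))$ independent of $(\theta_-,\theta_+)$. In particular $\theta$ has a density whenever $Q$ is nondegenerate. Below, $Q_b$ is the measure of Theorem 1, with $Q_a=Q$.

### 3.1. THE SHAPE THEOREM

THEOREM 2. *Let $Q\in\mathcal Q$ be nondegenerate, let $f$ be the density of $M(aQ)$, and let $k\geqslant1$ be an integer.*

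(i) *If $a\geqslant2$, then $M(aQ)$ is unimodal, and every median of $Q_2$ is a mode.*

(ii) *If $a\geqslant k+1$, there are points $t_1\leqslant\dots\leqslant t_k$, with $t_j$ a $j/(k+1)$ quantile of $Q_{k+1}$, such that*

$$(t_1-t)\cdots(t_k-t)\,f^{(k)}(t)\geqslant0 \tag{3.2}$$

*in the sense of distributions. In particular, if $f$ is $k$ times continuously differentiable, then $f^{(k)}$ changes sign at most $k$ times.*

(iii) *For every $a<k+1$ there is a $Q\in\mathcal Q$ such that (3.2) fails for all choices of $t_1,\dots,t_k$. For every $a<2$ and every $N$ there is a $Q\in\mathcal Q$ such that $f$ has at least $N$ separate peaks.*

*Proof.* For (i), Theorem 1 gives $\theta\sim M(2Q_2)$. If $m$ is a median of $Q_2$, then $2Q_2=Q^-+Q^+$, where $Q^-$ and $Q^+$ are probability measures on $(-\infty,m]$ and $[m,\infty)$ respectively. By (2.3),

$$\theta=_d\theta^-+U(\theta^+-\theta^-),$$

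where $\theta^\pm\sim M(Q^\pm)$ and $U$ is uniform on $(0,1)$, all independent. Thus $\theta$ is a mixture of uniform laws on intervals containing $m$.

For (ii), let $C$ be an independent standard Cauchy variable. Let $f_\varepsilon$ be the density of $\theta+\varepsilon C$, and $F_\varepsilon$ the distribution function of $Y+\varepsilon C$, where $Y\sim Q_{k+1}$. Then

$$f_\varepsilon(t)=-\pi^{-1}\operatorname{Im}S_1(t+i\varepsilon),\qquad \pi\{1-F_\varepsilon(t)\}=\int\arg(t+i\varepsilon-y)\,\mathrm dQ_{k+1}(y).$$

We have $S_1^{(k)}=(-1)^kk!\,S_{k+1}$, and Theorem 1 allows us to use (2.1) at strength $k+1$. This gives

$$f_\varepsilon^{(k)}(t)=\frac{k!}{\pi}\,|S_{k+1}(t+i\varepsilon)|\,\sin\{(k+1)\pi F_\varepsilon(t)\}. \tag{3.3}$$

Since $F_\varepsilon$ increases strictly from 0 to 1, (3.2) holds for $f_\varepsilon$, with the points $F_\varepsilon^{-1}(j/(k+1))$. Along some sequence $\varepsilon\downarrow0$ these converge to quantiles of $Q_{k+1}$, while $f_\varepsilon\to f$ in $L^1$. The inequality passes to the limit in the sense of distributions.

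For the first claim of (iii), write $a=\alpha+\beta$ with $0<\alpha<1$, $0<\beta<k$ and $\beta$ not an integer. The $\mathrm{Beta}(\alpha,\beta)$ law is $M(\beta\delta(0)+\alpha\delta(1))$. Its $f^{(k)}$ is asymptotic to nonzero multiples of $t^{\alpha-1-k}$ at 0 and of $(1-t)^{\beta-1-k}$ at 1. A nonnegative distribution is a locally finite measure. The polynomial in (3.2) would therefore need a zero of order $k$ at 0 and a further zero at 1, which its degree forbids.

For the second claim, Theorem 1 lets us assume $1<a<2$. Choose $0<\rho<\min(a-1,2-a)$. Let $aQ$ have masses $\alpha_j$ at $j=0,\dots,N+1$, equal to $(a-\rho)/2$ at the two ends and to $\rho/N$ elsewhere. All the masses are below 1. In this situation the formula of Cifarelli and Regazzini (1990), see also Regazzini et al. (2002), reads

$$f(t)=(a-1)\int_0^t(t-x)^{a-2}\Delta(x)\,\mathrm dx,\qquad \Delta(x)=\frac{\sin\{\pi aQ(-\infty,x]\}}{\pi\prod_j|x-j|^{\alpha_j}}.$$

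Fix $j\in\{1,\dots,N\}$. The mass of $aQ$ strictly to the left of $j$ lies in $(0,1)$. Hence $\Delta>0$ and $\Delta'(x)\geqslant c(j-x)^{-1-\alpha_j}$ on some interval $[j-\eta,j)$, with $c>0$. The part of the integral over $(0,j-\eta)$ has a bounded derivative for $t$ near $j$. Differentiating the rest after the substitution $u=t-x$, we get

$$f'(t)\geqslant O(1)+(a-1)\int_0^{j-t}u^{a-2}\Delta'(t-u)\,\mathrm du\geqslant O(1)+c'(j-t)^{a-2-\alpha_j}$$

as $t\uparrow j$, with $c'>0$. Thus $f'(t)\to+\infty$ as $t\uparrow j$. The same argument for $-\theta$ shows that $f'(t)\to-\infty$ as $t\downarrow j$. Each of $1,\dots,N$ is therefore a peak. □

### 3.2. THE MODE

For $a=2$ the mode need not be unique, as the uniform law $M(\delta(0)+\delta(1))$ shows. Above the threshold it becomes a well-defined location functional of $Q$.

PROPOSITION 2. *Let $a>2$ and $Q,Q'\in\mathcal Q$.*

(i) *The law $M(aQ)$ has exactly one mode, $m(aQ)$.*

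(ii) *If $Q\leqslant_{\rm st}Q'$, then $m(aQ)\leqslant m(aQ')$.*

(iii) *If $aQ(t,\infty)\leqslant1$, then $m(aQ)\leqslant t$. If $aQ(-\infty,t)\leqslant1$, then $m(aQ)\geqslant t$.*

*Proof.* In (i) we may assume $Q$ nondegenerate. Suppose $l<r$ are both modes. Then $f$ has a version equal to a constant $c>0$ on $I=(l,r)$ and at most $c$ elsewhere. By (2.2), $f=\int f_y\,\mathrm dQ(y)$ almost everywhere, where

$$f_y(t)=a\int_0^1v^{a-2}f\Big(y+\frac{t-y}v\Big)\,\mathrm dv.$$

For $t\in I$, the substitution $s=y+(t-y)/v$ gives

$$f_y(t)=\frac{ac}{a-1}-K_y(t-y)_+^{a-1}-L_y(y-t)_+^{a-1}.$$

The first subtracted term is present only for $y<r$ and the second only for $y>l$, with

$$K_y=a\int_r^\infty\frac{c-f(s)}{(s-y)^a}\,\mathrm ds,\qquad L_y=a\int_{-\infty}^l\frac{c-f(s)}{(y-s)^a}\,\mathrm ds.$$

These constants are finite, and they are positive because $f$ is integrable. As $a-1>1$, every $f_y$ is strictly concave on $I$. So is their mixture, which contradicts $f=c$ on $I$.

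By (i) and Theorem 2, $Q_2$ has a unique median, namely $m(aQ)$. Part (ii) now follows from Theorem 1(ii).

For (iii), let $p=Q(t,\infty)\leqslant1/a$. The case $p=0$ is clear. Otherwise $ap\leqslant1<a(1-p)$, so the variable $B$ in (3.1) has a nonincreasing density. Then $f$ is nonincreasing on $(t,\infty)$. If $m(aQ)$ exceeded $t$, the point $t$ would be a second mode. The other bound follows by reflection. □

*Remarks.*

(1) Stochastic order between two unimodal laws does not in general order their modes. Part (ii) relies on the order being transferred to $Q_2$.

(2) Let $X$ be standard normal in $\mathbb R^n$ and let $A$ be a symmetric matrix. Then $X^{\rm t}AX/X^{\rm t}X$ is a Dirichlet mean with mass $1/2$ at each eigenvalue of $A$. Every such ratio is accordingly unimodal for $n\geqslant4$. This covers the null distribution of the Durbin–Watson statistic for any design with at least four residual degrees of freedom.

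(3) Let $\theta_1,\dots,\theta_r$ be independent Dirichlet means with strengths at least 2, not necessarily equal. Each $c_j\theta_j$ has its law in $\mathcal M_2$, which is closed under convolution by Mergny (2026, Theorem 1.4). Hence every contrast $\sum_jc_j\theta_j$ is unimodal, although sums of independent unimodal variables need not be.

## 4. Laws That Are Dirichlet Means for Every Strength

Prior information often concerns $\theta$ rather than $P$. One then wants a base measure that gives $\theta$ a prescribed law $\mu$, with $a$ left free to express confidence in the prior. This inverse problem is studied by Kerov (1998) for $a=1$, and by Gaffi et al. (2025), who derive formulae for the base measure under regularity conditions. The only candidate is given by (2.5), and the difficulty is to know that it is a probability measure.

Let $\mathcal T$ be Thorin's (1978) class of extended generalised gamma convolutions. It consists of the weak limits of laws of

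$$c_0+c_1G_1+\dots+c_rG_r, \tag{4.1}$$

where the $c_j$ are real and the $G_j\sim\mathrm{Gam}(\alpha_j,1)$ are independent. It contains the normal, Student, logistic, gamma, lognormal, Pareto and stable laws (Bondesson, 1992). The familiar link with Dirichlet means is that multiplying $\theta$ by a gamma variable of shape $a$ produces a member of $\mathcal T$; see James, Roynette and Yor (2008). The next result involves no such factor.

THEOREM 3. *Let $\mu$ be a probability measure on the real line.*

(i) *The set $\{a>0\colon\mu\in\mathcal M_a\}$ is empty, or an interval $(0,a^*]$, or all of $(0,\infty)$.*

(ii) *It is all of $(0,\infty)$ if and only if $\mu\in\mathcal T$.*

*Proof.* By Theorem 1 the set, if nonempty, is an interval with left endpoint 0. Suppose its right endpoint $a^*$ is finite. As $b\uparrow a^*$, we have $S_b\to S_{a^*}$ and $S_{b+1}\to S_{a^*+1}$ locally uniformly. Hurwitz's theorem and Proposition 1 give $\mu\in\mathcal M_{a^*}$, proving (i).

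Let $H_N\sim\mathrm{Gam}(N,1)$ be independent of the variables in (4.1). Then

$$c_0+\frac{N\sum_jc_jG_j}{H_N+\sum_jG_j}\sim M\Big(N\delta(c_0)+\sum_j\alpha_j\delta(c_0+Nc_j)\Big).$$

By Theorem 1 this law is in $\mathcal M_a$ for all $N\geqslant a$. As $N\to\infty$ it converges to the law of (4.1). Since $\mathcal M_a$ is closed, $\mathcal T\subset\mathcal M_a$.

Conversely, let $\theta\sim\mu\in\mathcal M_a$, and let $H_a\sim\mathrm{Gam}(a,1)$ be independent of $\theta$. If the base measure is finitely supported, $H_a\theta$ has the form (4.1). By (2.4), its law is in $\mathcal T$ in general. If this holds for every $a$, then $\mu\in\mathcal T$, because $H_a\theta/a\to\theta$ in probability. □

Thus a normal, Student or lognormal prior for the mean can be combined with any strength whatever. The results of Section 3 give obstructions in the other direction. A law that is not unimodal cannot be used with any $a\geqslant2$, and the uniform law has $a^*=2$.

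For smaller strengths there is another large supply of admissible laws, and this lowers the threshold of Theorem 2 for many common base measures.

PROPOSITION 3. *Every law with a log-concave density belongs to $\mathcal M_a$ for all $a\leqslant1$. If $Q\in\mathcal Q\cap\mathcal M_1$, then $M(aQ)\in\mathcal M_{a+1}$ for every $a>0$. In particular, $M(aQ)$ is unimodal for $a\geqslant1$ whenever $Q\in\mathcal Q$ is log-concave or belongs to $\mathcal T$.*

*Proof.* Convolution with a narrow normal law preserves log-concavity, and $\mathcal M_1$ is closed. We may thus assume the density is $e^{-W}$, with $W$ smooth and convex on the whole line. Partial integration gives $S_2(z)=\mathrm E\{W'(\theta)/(z-\theta)\}$. With $\tilde\theta$ an independent copy of $\theta$,

$$\operatorname{Im}\{S_2(z)\overline{S_1(z)}\}=-\frac{\operatorname{Im}z}2\,\mathrm E\frac{\{W'(\theta)-W'(\tilde\theta)\}(\theta-\tilde\theta)}{|z-\theta|^2\,|z-\tilde\theta|^2}\leqslant0.$$

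Since $S_1$ never vanishes, Proposition 1 and Theorem 1 give the first claim.

If $Q=M(R)$ for a probability measure $R$, then (2.2) and (2.3) show that $M(aQ)=M(R+aQ)$. The last claim follows from Theorems 2 and 3. □

## 5. Posterior Means and Other Priors

### 5.1. THE DIRICHLET POSTERIOR

Given observations $X_1,\dots,X_n$ from $P$, with $y_i=g(X_i)$, the posterior law of $\theta$ is $M(aQ+\sum_{i=1}^n\delta(y_i))$.

PROPOSITION 4. *For every $a>0$, every $Q\in\mathcal Q$ and every sample of size $n\geqslant1$, the posterior law of $\theta$ is unimodal. If $a+n>2$, its mode is unique and is a nondecreasing function of each $y_i$. If in addition $a\leqslant1$, the mode lies between $\min_iy_i$ and $\max_iy_i$.*

*Proof.* Theorem 2 covers all cases except $n=1$ with $a<1$. There the posterior is the law of $y_1+V(\theta-y_1)$, with $\theta\sim M(aQ)$ independent of $V\sim\mathrm{Beta}(a,1)$. The density of $V$ is decreasing, so conditionally on $\theta$ this law is unimodal with mode $y_1$. The same then holds unconditionally. The remaining statements are instances of Proposition 2. □

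Highest posterior density regions for a mean may therefore always be taken to be intervals. If $Q$ has finite variance, the Vysochanskiĭ–Petunin inequality for unimodal laws also applies (Dharmadhikari and Joag-Dev, 1988). The posterior mean plus or minus three posterior standard deviations then has posterior probability at least $77/81>0.95$, for every $n\geqslant1$.

### 5.2. PITMAN–YOR PROCESSES AND PÓLYA TREES

Parts (i) and (ii) of Theorem 2 apply to any nondegenerate law in $\mathcal M_a$, however it arises. We give two examples.

A Pólya tree (Ferguson, 1974; Lavine, 1992) is built on nested binary partitions $\{A_\epsilon\}$ generating the $\sigma$-field, indexed by finite binary strings. The conditional probabilities $P(A_{\epsilon0}\mid A_\epsilon)$ are independent $\mathrm{Beta}(\alpha_{\epsilon0},\alpha_{\epsilon1})$ variables. We call the parameters superadditive if

$$\alpha_{\epsilon0}+\alpha_{\epsilon1}\geqslant\alpha_\epsilon\quad\text{for all nonempty strings }\epsilon. \tag{5.1}$$

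Equality throughout gives the Dirichlet process. The customary choice $\alpha_\epsilon=cm^2$ at level $m$, which produces absolutely continuous $P$, also satisfies (5.1).

PROPOSITION 5. *Consider the law of $\theta=\int g\,\mathrm dP$ given $n\geqslant0$ observations from $P$, and suppose that $\int|g|\,\mathrm dP<\infty$ a.s. given these.*

(i) *Let $P$ be a Pitman–Yor process with discount $\sigma\in(0,1)$, strength $c>-\sigma$ and nonatomic base measure. If $c+n>0$, the law belongs to $\mathcal M_{c+n}$.*

(ii) *Let $P$ be a Pólya tree satisfying (5.1). Then the law belongs to $\mathcal M_{\alpha_0+\alpha_1+n}$.*

*In either case the law is unimodal if the indicated strength is at least 2.*

*Proof.* By (2.4) and closedness it suffices to treat bounded $g$, and after a shift we may take $g\geqslant0$.

A mean of a Pitman–Yor process with strength $c>0$ is a Dirichlet mean with the same strength (James, Lijoi and Prünster, 2008). This is (i) for $n=0$. Suppose next that the sample has $k\geqslant1$ distinct values $x_j$, with multiplicities $n_j$. By Pitman (1996), the posterior law is that of

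$$D_0\theta'+\sum_{j=1}^kD_jg(x_j).$$

Here $D$ is Dirichlet $(c+k\sigma,n_1-\sigma,\dots,n_k-\sigma)$, and $\theta'$ is an independent Pitman–Yor mean of strength $c+k\sigma>0$. Now (2.3) gives (i).

For (ii), conditioning on the data adds to each $\alpha_\epsilon$ the number of observations in $A_\epsilon$. This preserves (5.1), so we may take $n=0$. Suppose first that $g$ is constant on the cells of level $m$, and let $\theta_\epsilon$ be its mean under $P(\cdot\mid A_\epsilon)$. At level $m$ these means are constants, so their laws lie in $\mathcal M_{\alpha_\epsilon}$. At earlier levels

$$\theta_\epsilon=B_\epsilon\theta_{\epsilon0}+(1-B_\epsilon)\theta_{\epsilon1},$$

where $B_\epsilon\sim\mathrm{Beta}(\alpha_{\epsilon0},\alpha_{\epsilon1})$, $\theta_{\epsilon0}$ and $\theta_{\epsilon1}$ are independent. If the laws of the last two lie in $\mathcal M_{\alpha_{\epsilon0}}$ and $\mathcal M_{\alpha_{\epsilon1}}$, then (2.3) puts that of $\theta_\epsilon$ in $\mathcal M_{\alpha_{\epsilon0}+\alpha_{\epsilon1}}$. For nonempty $\epsilon$, this class is contained in $\mathcal M_{\alpha_\epsilon}$ by (5.1) and Theorem 1. Backward induction reaches $\mathcal M_{\alpha_0+\alpha_1}$ at the root.

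A general bounded $g$ is the limit in $L^1(\mathrm EP)$ of such functions $g_m$, by martingale convergence. Then $\int g_m\,\mathrm dP\to\theta$ in mean, and closedness completes the proof. □

## 6. The Multidimensional Case

Let now $Q$ be a distribution on $\mathbb R^d$ with $\int\log(1+\|y\|)\,\mathrm dQ(y)<\infty$, and let $\theta=\int y\,\mathrm dP(y)$ with $P\sim\mathrm{Dir}(aQ)$. Theorem 2 shows that every linear combination of the components is unimodal when $a\geqslant2$. Joint unimodality requires more strength, and for symmetric $Q$ we can say how much. The conclusion below implies unimodality in the sense of Kanter (1977), which Wolfe (1978) established for symmetric self-decomposable laws.

THEOREM 4. *Suppose in addition that $Q$ is symmetric about the origin and not concentrated on a hyperplane.*

(i) *Let $a>d-1$. Put $\Sigma=\int yy^{\rm t}\,\mathrm dP'(y)$ with $P'\sim\mathrm{Dir}(\frac12aQ)$, and let $Z$ be independent of $\Sigma$, with density proportional to $(1-\|z\|^2)^{(a-d-1)/2}$ on the unit ball. Then*

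$$\theta=_d\Sigma^{1/2}Z. \tag{6.1}$$

(ii) *If $a\geqslant d+1$, the law of $\theta$ is a mixture of uniform distributions on ellipsoids centred at the origin. Its density is therefore nonincreasing along every ray from the origin.*

(iii) *For every $a\in(d,d+1)$ there is such a $Q$ for which $\theta$ has a continuous density that is not maximal at the origin.*

*Proof.* Fix $u\in\mathbb R^d$. By rotational invariance, $u^{\rm t}\Sigma^{1/2}Z=_d(u^{\rm t}\Sigma u)^{1/2}Z_1$. The coordinate $Z_1$ has density proportional to $(1-z^2)^{a/2-1}$, so it is a Dirichlet mean with mass $a/2$ at each of $\pm1$. Hence $\mathrm E(1-isZ_1)^{-a}=(1+s^2)^{-a/2}$ for real $s$.

Moreover $u^{\rm t}\Sigma u$ is a nonnegative Dirichlet mean of strength $a/2$. With $Y\sim Q$, two applications of (2.1), the second on the negative real axis, give

$$\begin{aligned}\mathrm E(1-it\,u^{\rm t}\Sigma^{1/2}Z)^{-a}&=\mathrm E(1+t^2u^{\rm t}\Sigma u)^{-a/2}\\&=\exp\big[-\tfrac12a\,\mathrm E\log\{1+t^2(u^{\rm t}Y)^2\}\big]\\&=\exp\big[-a\,\mathrm E\log(1-it\,u^{\rm t}Y)\big].\end{aligned}$$

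The last step uses the symmetry of $Q$. The right hand side is $\mathrm E(1-it\,u^{\rm t}\theta)^{-a}$, which determines the law of $u^{\rm t}\theta$. The Cramér–Wold device gives (6.1).

The atoms of $P'$ form an infinite independent sample from $Q$ and thus span $\mathbb R^d$, so $\Sigma$ is a.s. positive definite. For $a\geqslant d+1$ the density of $Z$ is radially nonincreasing, which makes its law a mixture of uniform laws on centred balls. This proves (ii).

For (iii), let $C$ have the spherical Cauchy density $p(x)\propto(1+\|x\|^2)^{-(d+1)/2}$, and fix a unit vector $e$. Choose $\varepsilon>0$ so small that $c=a-2\varepsilon>d$, and put $\kappa=c-d\in(0,1)$. Let $aQ$ be $c$ times the law of $LC$, where $L>0$, plus masses $\varepsilon$ at $e$ and $-e$.

A Cauchy law is its own Dirichlet mean (Yamato, 1984). Applying this and (2.3) to all projections, we obtain

$$\theta=_dVLC+(1-V)Ue,$$

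where $V\sim\mathrm{Beta}(c,2\varepsilon)$, $(1+U)/2\sim\mathrm{Beta}(\varepsilon,\varepsilon)$ and $C$ are independent. The density of $\theta$ is therefore

$$f(t)=KL^{-c}\int_0^Ls^{\kappa-1}(1-s/L)^{2\varepsilon-1}\,\mathrm E\,p\Big(\frac{t-(1-s/L)Ue}s\Big)\,\mathrm ds,$$

with $K>0$ not depending on $L$. It is continuous, since $\kappa>0$ and $p$ is bounded and continuous.

The expectations for $t=e$ and $t=0$ differ by at most a constant times $\min(1,s^{-2})$. In $L^c\{f(e)-f(0)\}$, the range $s>L/2$ thus contributes $O(L^{\kappa-2})$, and dominated convergence applies to the rest. By scaling,

$$\int_0^\infty s^{\kappa-1}\{p(0)-p(x/s)\}\,\mathrm ds=K_1\|x\|^\kappa$$

with $0<K_1<\infty$. Consequently

$$\lim_{L\to\infty}L^c\{f(e)-f(0)\}=KK_1\big(\mathrm E|U|^\kappa-\mathrm E|1-U|^\kappa\big).$$

As $\varepsilon\downarrow0$, the variable $U$ tends in law to a fair random sign, and the bracket tends to $1-2^{a-d-1}>0$. Taking first $\varepsilon$ small and then $L$ large gives $f(e)>f(0)$. □

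For $d=1$, Theorem 2 shows that symmetry is not needed for unimodality. It is natural to ask whether, in every dimension, $a\geqslant d+1$ forces the joint density to decrease along all rays from some point, without any symmetry. We have not proved this, and the argument of Section 2 is one-dimensional.
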